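# The Value of Counting Visitors When Learning Consumer Tastes Through Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a firm lose by learning tastes from sales, and how much of that loss can a door counter recover? We study these questions in the Hotelling model of Ulu, Honhon, and Alptekinoğlu (2012), with at most $N$ consumer locations and $T$ undiscounted periods. Market size is negative binomial with a known mean $\mu$. Profits and fixed costs are measured relative to $\mu$, and the cost parameters and the dispersion of traffic are held fixed. In large markets, meaning $\mu\ge(NT)^4$, we determine both worst-case values up to constants. If the firm counts its visitors, the additional value of observing every visitor's taste is of order $\log\log\min\{N,T\}$. The upper bound holds for every prior, although the firm must position and price several products jointly. The value of the count itself is of order $\min\{N,\sqrt T\}$. Without the count, no policy has a better worst-case order than a single trial of a fine assortment. For every $\mu\ge1$, we construct a prior under which the count is worth at least a constant times $\min\{N,\sqrt T,\mu/\log T\}$, less a constant.

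*Subject classifications:* product assortment; censored information; value of learning; regret.

## 1. Introduction

A retailer who wants to know what consumers like can record sales, count the people who enter the store, or ask each visitor for an ideal product. Each step costs more than the one before. Which of them matters?

Ulu et al. (2012) provide a model in which to ask this question. Consumers are located on a line, each product serves an interval, and sales reveal only the interval to which a buyer belongs. They show that the optimal assortment is never less informative than the myopic one. With a modified order, their result survives when market size is unobservable. They call the gain from observing tastes, over observing sales and market size, the *value of proactive learning*. In examples with up to six periods, they find that it rises with the horizon.

We determine how large these values of information can be in large markets, with the cost parameters held fixed relative to mean market size.

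First, we show that the value of proactive learning is $O(\log\log\min\{N,T\})$ for every prior, and that this order cannot be improved (Theorem 1). Once visitors are counted, censoring costs very little.

Second, we show that this conclusion fails when market size is unobservable, even if its negative binomial distribution is known. The worst-case value of the count is of order $\min\{N,\sqrt T\}$ (Theorem 2). Thus the ordering result of Ulu et al. is robust to unobservable market size, but the cost of learning is not.

The closest earlier bounds concern a single decision variable. Kleinberg and Leighton (2003) prove that pricing for one unknown valuation has regret $\Theta(\log\log T)$. Cesa-Bianchi et al. (2019) extend their search to an exactly observed demand curve with $K$ steps, with a bound of order $K\log\log T$. Gokcesu and Gokcesu (2021) obtain $O(\log T)$ for exact evaluations of a univariate Lipschitz function. For locational choice, den Boer et al. (2024) obtain regret $T^{1/2+o(1)}$ in a regime where sampling noise limits learning. For the newsvendor, Besbes and Muharremoglu (2013) show that a small supplement to sales data can change the order of regret.

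Our upper bound has no factor for the number of consumer locations, needs no continuity, and covers several products. The last feature creates a difficulty absent from one-dimensional search. An assortment that tests one segment boundary must also place all the others. At resolution $\delta$ there may be $1/\delta$ positions to test, so an error of $\delta$ at another boundary can cost a constant at each of $\log T$ resolutions. We show that the boundaries responsible for persistent errors lie in a very small set, which the firm can afford to examine early.

We borrow several tools. Cautious scanning, the single-location prior, and the perturbed equal-revenue distribution are adapted from Kleinberg and Leighton (2003). Lemma 4 is a dyadic form of a classical estimate for the Marcinkiewicz integral (Zygmund 1969), proved by the argument of John and Nirenberg (1961). We also use the Hedge algorithm of Freund and Schapire (1997).

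Section 2 states the model, and §3 treats a single period. Section 4 studies a firm that counts visitors, and §5 one that does not. Section 6 concludes.

## 2. Consumer Choice Model

Consumer locations form a known set $Y\subset[0,1)$ with at most $N$ points. Their distribution $\theta$ is unknown and has prior $\pi$. A consumer at $y$ obtains utility $\bar p-p-d|y-x|$ from a product with location $x$ and price $p$, and zero from the outside option. The firm pays $c$ per unit sold and $f$ per product per period.

As in Ulu et al. (2012, Lemma 1 and §4.2), an *assortment* is a possibly empty family of disjoint closed intervals with endpoints in $Y$. The product for an interval $I$ has price $\bar p-d|I|/2$ and is bought by exactly the consumers in $I$. We identify a product with its interval.

The market size $m_t$ in period $t$ is Poisson with mean $\mu\xi_t$, where $\mu\ge1$. The $\xi_t$ are independent gamma variables with mean one and standard deviation $\sigma\in(0,1/2]$. Visitors' locations are independent draws from $\theta$. We use two properties of this distribution:
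$$
\mathbb E\frac1{m_t+1}\le\mathbb E\frac1{\mu\xi_t}\le\frac2\mu,
\qquad
\mathbb P(m_t\ge\mu/2)\ge\frac1{12}. \tag{1}
$$
The second follows from the Paley–Zygmund inequality, because $\mathbb E m_t^2\le3\mu^2$.

We measure profit in units of $\mu(\bar p-c)$ and fix
$$
\kappa=\frac{d}{2(\bar p-c)}>0,\qquad \phi=\frac{f}{\mu(\bar p-c)}\in(0,1).
$$
Throughout, $N,T\ge3$. The letter $C$ denotes positive constants that depend only on $\kappa,\phi,\sigma$ and may change between occurrences.

## 3. Single-Period Problem

Product $I$ has *margin* $p(I)=1-\kappa|I|$ and *share* $\theta(I)$. The expected profit of an assortment $A$ is
$$
r(A)=\sum_{I\in A}\big(p(I)\theta(I)-\phi\big).
$$
Let $r^*$ be the maximum, and call $\Delta(A)=r^*-r(A)$ the *cost* of $A$.

For upper bounds, we allow products to be arbitrary nonempty half-open intervals $[a,b)\subset[0,1)$, with the same formula for $r$. The firm implements $I$ by offering the convex hull of $I\cap Y$, or nothing if that set is empty. Sales are unchanged and profit is at least $r(A)$. The supremum of $r$ remains $r^*$.

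Deleting a product cannot raise profit above $r^*$. Hence, with $\bar n=2/\phi$,
$$
\Delta(A)\le\phi/2\quad\Longrightarrow\quad
p(I),\ \theta(I)\ge\phi/2\ \text{ for all } I\in A,\quad\text{and}\quad |A|\le\bar n. \tag{2}
$$

A *boundary* is a position at which a product begins or ends. A *gap* is a maximal uncovered interval. The *coefficients* of a boundary are
$$
\alpha=p_{\rm left}-p_{\rm right},\qquad \gamma=\kappa(q_{\rm left}-q_{\rm right}).
$$
Here $p$ and $q$ are the margin and share of the adjacent product, and both are zero on a side with no product.

Write $F(x)=\theta([0,x))$. Suppose the boundaries $x_k$ move to $x_k'$ in the same order, turning each product $I$ into $I'$. Expanding each product's revenue shows that profit changes by
$$
\sum_k\Big[\alpha_k\big(F(x_k')-F(x_k)\big)-\gamma_k(x_k'-x_k)\Big]
-\kappa\sum_I\big(|I'|-|I|\big)\big(\theta(I')-\theta(I)\big). \tag{3}
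$$

A *partition* divides $[0,1)$ into finitely many half-open *cells*, whose ends form its grid. An assortment is *on* a partition if its boundaries belong to the grid. A *step across a cell* adds that cell to a product, removes it from a product, or passes it between adjacent products, keeping all products nonempty intervals. Put $C_0=3\kappa\bar n$.

**LEMMA 1.** *Let $A$ be on a refinement $\mathcal P'$ of $\mathcal P$. Suppose every cell of $\mathcal P$ with a boundary of $A$ in its interior has width at most $h$, and $\Delta(A)+C_0h\le\phi/2$. Then steps across cells of $\mathcal P'$ transform $A$ into an assortment on $\mathcal P$ so that:*

*(a) profit is always at least $r(A)-C_0h$;*

*(b) endpoints on the grid of $\mathcal P$ do not move, and every other endpoint stays in the closure of its cell;*

*(c) gaps only shrink, and no gap opens.*

**PROOF.** First, extend each off-grid endpoint that borders a gap until it reaches the grid or another product. Margins stay nonnegative by (2), so a move of length $s$ loses at most $\kappa s$.

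Each remaining off-grid boundary is shared by two products. Treat these boundaries in turn, extending the initially shorter product until the boundary reaches the grid. After a move of length $s$, the margin earned on any consumer has fallen by at most $\kappa s$.

There are at most $3\bar n$ moves, each of length at most $h$. No product shrinks to nothing, since deleting it would give profit at least $r(A)-C_0h+\phi>r^*$. □

We call this operation *rounding*. In particular, if all cells have width at most $h$ and $C_0h<\phi/2$, the best assortment on the partition costs at most $C_0h$.

## 4. Multiperiod Model with Learning

### 4.1. Information and Regret

Let $v_T^u$, $v_T^c$, and $v_T^s$ be the optimal expected total profits under $\pi$ in three cases. In the *uncensored* case the firm observes every visitor's location. In the *censored* case it observes sales and market size. In the third case it observes *sales only*. Thus
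$$
T\,\mathbb E_\pi r^*\ge v_T^u\ge v_T^c\ge v_T^s .
$$
The value of proactive learning is $v_T^u-v_T^c$, and the value of counting is $v_T^c-v_T^s$. The *regret* of a policy is its expected total cost.

In §§4.2–4.4 we suppose that the firm observes the exact share of every offered product. We remove this assumption in §4.5.

### 4.2. Updating the Set of Contenders

Let $\delta_j=2^{-j}$. The policy constructs successively finer partitions $\mathcal P_j$ with widths at most $\delta_j$. Let $r_j$ be the best profit on $\mathcal P_j$.

**DEFINITION 1.** The *contenders* at stage $j$ are the members of
$$
\mathcal G_j=\{A\text{ on }\mathcal P_j:\ r(A)\ge r_j-2C_0\delta_j\}.
$$
A cell of $\mathcal P_j$ is *live* if one of its ends is a boundary of a contender.

At stage $j$ the firm will know the contenders, their shares, and the masses of the live cells. It starts at a constant stage $j_*$ with $4C_0\delta_{j_*}\le\phi/2$, by offering all dyadic cells of that width once. Every contender at a stage $j\ge j_*$ costs at most $3C_0\delta_j$.

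Given a refinement $\mathcal P_{j+1}$, define *reached* assortments recursively. Every member of $\mathcal G_j$ is reached. So is an assortment with profit at least $r_j-2C_0\delta_j$ that is one step, across a cell of known mass, from a reached assortment. The firm knows the shares of every reached assortment.

Suppose a cell $Q'\in\mathcal P_{j+1}$ of unknown mass lies in a live cell $Q\in\mathcal P_j$ and adjoins a boundary $x$ of a reached assortment. The firm then *probes* $Q'$ by offering that assortment with the following change. We describe the case in which $Q'$ is to the left of $x$; the other is symmetric.

- If $Q'$ is uncovered, extend the product that begins at $x$ over $Q'$.
- If $Q'$ belongs to a product $I$, remove it from $I$. If the next product $I^+$ to the right meets $Q$, also extend $I^+$ to the left end of $Q'$.

In either case the change in one share reveals $\theta(Q')$. The firm continues until no such cell remains.

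**LEMMA 2.** *When probing ends, all members of $\mathcal G_{j+1}$ are reached and all live cells of $\mathcal P_{j+1}$ have known mass. Rounding maps $\mathcal G_{j+1}$ into $\mathcal G_j$, and the parent of a live cell is live.*

**PROOF.** If $A\in\mathcal G_{j+1}$, then $r(A)\ge r_j-C_0\delta_j$. By Lemma 1(a), its rounding path has profit at least $r_j-2C_0\delta_j$ throughout, and so ends in $\mathcal G_j$. By Lemma 1(b), every cell that is crossed by the path, or adjoins a boundary of $A$, has a live parent.

Follow the path backward. Each cell to be crossed adjoins a boundary of a reached assortment, so its mass is known when probing ends. Thus $A$ is reached, and the cells adjoining its boundaries have known mass. □

The best assortment on $\mathcal P_{j+1}$ is reached, so the firm can identify $r_{j+1}$ and $\mathcal G_{j+1}$.

**LEMMA 3.** *Suppose a live cell $Q\in\mathcal P_j$ is divided into $k$ cells $Q'$. Their probes cost at most $Ck\delta_j+\theta(Q)$ in total. For every $H>0$, they also cost at most*
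$$
Ck\delta_j+C\delta_j\theta(Q)/H+2H+2\max_{Q'}\theta(Q'). \tag{4}
$$

**PROOF.** A probe of the first kind costs at most $C\delta_j$. For the second kind, put $p^+=p(I^+)$ if $I^+$ meets $Q$, and $p^+=0$ otherwise. Let $w=\max\{p(I)-p^+,0\}\le1$. The probe costs at most $C\delta_j+w\,\theta(Q')$, which gives the first bound.

We claim that $w\,\theta(Q\cap[x,1))\le C\delta_j$. If $I^+\subset Q$, then $w\le\kappa\delta_j$. Otherwise, in the reached assortment, extend $I$ to the right end of $Q$, shortening $I^+$ if necessary. This gains at least
$$
(p(I)-p^+)\,\theta(Q\cap[x,1))-\kappa\delta_j,
$$
and it cannot gain more than $3C_0\delta_j$. The claim follows.

Consequently $w\le C\delta_j/H$ whenever $Q$ has mass at least $H$ on the far side of $x$. The cells $Q'$ with less than $H$ of the mass of $Q$ on their right have total mass at most $H+\max\theta(Q')$. The same holds on the left. Summing gives (4). □

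Bisecting every cell therefore costs $O(1)$ per stage, which already gives regret $O(\log T)$. We next improve on this.

### 4.3. Examining a Small Set Early

Set
$$
L=\max\{L_0,\lceil\log_2\min\{N,T\}\rceil\},\qquad j_0=\lceil5\log_2L\rceil,
$$
where $L_0$ is a sufficiently large constant. The firm bisects all cells until it reaches $\mathcal P_{j_0}$, at cost $O(\log L)$.

From then on, live cells are either *ordinary* or *deep*. At stage $j_0$ all are ordinary, and an ordinary cell at stage $j$ will always have width $\delta_j$. The *level-$i$ ancestor* of a dyadic cell is the dyadic interval of width $\delta_i$ containing it.

**DEFINITION 2.** Let $\mathcal C$ be a family of dyadic cells of equal width. Let $R$ be a larger dyadic interval that contains a member of $\mathcal C$. Define $\beta(R)|R|$ as the length of the longest subinterval of $R$ that avoids all members and has the midpoint of $R$ in its closure, or zero if there is none. Put $\beta(R)=0$ for all other dyadic intervals. The *score* of a member is the sum of $\beta$ over its ancestors.

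**LEMMA 4.** *For every integer $k\ge0$, the members with score above $19k$ have total length at most $2^{-k}$.*

**PROOF.** Fix a dyadic interval $R_0$, and call a maximal interval in $R_0\setminus\bigcup\mathcal C$ a hole. If $R\subset R_0$ and $\beta(R)>0$, then $\beta(R)|R|=|R\cap H|$ for a hole $H$ whose closure contains the midpoint of $R$.

Fix $H$. Each such $R$ has an endpoint of $H$ in its interior, so there are at most two per level. Those with $|R|\le2|H|$ contribute at most $8|H|$. The midpoints of larger dyadic intervals are more than $|H|$ apart, so at most one of these contributes. Hence
$$
\sum_{R\subset R_0}\beta(R)|R|\le9|R_0|.
$$

Descend from $R_0$, adding $\beta(R)$ on leaving $R$, and stop when the sum first exceeds 18. The sum is then at most 19. By Markov's inequality, the stopping intervals have total length at most $|R_0|/2$. Repeating the argument inside them $k$ times proves the lemma. □

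A boundary of an assortment is *alone* in an interval if it is the only boundary in the closure of that interval. A *type* is a triple $\tau=(i,\hat\alpha,\hat\gamma)$, where $j_0\le i\le L$ and $\hat\alpha\in[-1,1]$, $\hat\gamma\in[-\kappa,\kappa]$ are multiples of $L^{-5}$. There are at most $CL^{11}$ types.

For $j\ge i$, let $\mathcal C_{j,\tau}$ consist of the ordinary cells $Q\in\mathcal P_j$ for which some contender has a boundary that

- lies at an end of $Q$,
- is alone in the level-$i$ ancestor of $Q$, and
- has coefficients within $L^{-5}$ of $\hat\alpha$ and $\hat\gamma$.

**DEFINITION 3.** An ordinary cell $Q\in\mathcal P_j$ is *flagged* if $\theta(Q)>L^4|Q|$, or if it has score above $19\lceil17\log_2L\rceil$ in some family $\mathcal C_{j,\tau}$.

The firm can determine all flags from what it knows. By Lemma 4, the cells flagged for their score, over all stages up to $L$, cover length at most $CL^{12}L^{-17}\le L^{-4}$. Those flagged for their mass cover length at most $L^{-4}$. Every unflagged ordinary cell satisfies
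$$
\theta(Q)\le L^4\delta_j\le1/L<\phi/2. \tag{5}
$$

For a live cell $Q\in\mathcal P_j$, let $\rho(Q)$ be the maximum of $L^4$ and the densities $\theta(R)/|R|$ of the cells $R\supset Q$ in $\mathcal P_{j_0},\dots,\mathcal P_j$. These densities are known. To *cut* $Q$ is to divide it into $k$ equal parts, where $k$ is the least power of two with $k\ge\sqrt{\rho(Q)}$.

For $j_0\le j<L$, the firm forms $\mathcal P_{j+1}$ as follows.

1. It bisects the cells that are not live. This needs no offers, and their descendants are never live.
2. It bisects each unflagged ordinary cell, learning the masses of the halves from one offer specified in §4.4. Live halves are ordinary.
3. It cuts each flagged cell, and each deep cell wider than $\delta_{j+1}/L$. Other deep cells are unchanged. All live cells arising under this rule are deep.

It then probes as in §4.2. Only cells that were cut need probes. Since $k\ge L^2$, deep cells at stage $j$ have width at most $\delta_j/L$.

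**LEMMA 5.** *The probes in all cut cells cost $O(\log L)$ in total.*

**PROOF.** A cell cut at stage $j$ satisfies $\delta_j\le2L|Q|$. Write $\rho=\rho(Q)$ and apply (4) with $H=\sqrt\rho\,|Q|$. Since $\theta(Q)\le\rho|Q|$ and $L\le\rho^{1/4}$, its probes cost at most
$$
C\rho^{3/4}|Q|+2\max\theta(Q').
$$
Call a part $Q'$ a *jump* if $\theta(Q')>\rho^{3/4}|Q|$. The cost is then at most $C\rho^{3/4}|Q|$ plus twice the mass of the jumps in $Q$.

At any one stage, the cut cells with $\rho\ge\lambda$ have total length at most $2/\lambda$ for every $\lambda\ge L^4$. For $\lambda=L^4$, this holds because they lie in flagged cells. For larger $\lambda$, they lie in the maximal dyadic intervals of density at least $\lambda$. Summing over $\lambda=2^iL^4$ gives $\sum\rho^{3/4}|Q|\le C/L$. These terms total $O(1)$ over all stages.

A jump has density above $\rho^{5/4}$. Along the cells containing a fixed point, $\rho$ never decreases, and each jump raises it at least to the power $5/4$. A cell that is cut has width at least $2^{-L}/L$, so $L^4\le\rho\le4^L$. Each point therefore belongs to $O(\log L)$ jumps. Integrating with respect to $\theta$ bounds their total mass by $O(\log L)$. □

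### 4.4. Bisecting the Ordinary Cells

The next lemma explains the scores. A boundary with a low score can be moved cheaply to the midpoint of most of its ancestors.

**LEMMA 6.** *Let a member of $\mathcal G_J$ have a boundary $x$, with coefficients $(\alpha,\gamma)$, at an end of an unflagged ordinary cell. Let $Q_j$ be the level-$j$ ancestor of that cell and $z_j$ its midpoint. Suppose $x$ is alone in $Q_i$, where $j_0\le i<J$. Then there are numbers $e_j\ge\delta_J/\delta_j+1/L$, for $i\le j<J$, with $\sum_je_j\le C\log L$, such that*
$$
\alpha\big(F(z_j)-F(x)\big)-\gamma(z_j-x)\ge-Ce_j\delta_j
\qquad\text{whenever } e_j<1/2 .
$$

**PROOF.** Choose a type $\tau$ with first coordinate $i$ and coefficients within $L^{-5}$ of $(\alpha,\gamma)$. The cell belongs to $\mathcal C_{J,\tau}$. Using this family, set
$$
e_j=\beta(Q_j)+\delta_J/\delta_j+1/L .
$$
The sum is $O(\log L)$ because the cell is unflagged.

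Let $g(y)=\alpha F(y)-\gamma y$, and suppose $\alpha\ge0$ and $e_j<1/2$. The left half of $Q_j$ contains a member of the family whose right end is within $\beta(Q_j)\delta_j$ of $z_j$. Thus some contender $B'$ has a boundary $x'$ with
$$
z_j-e_j\delta_j\le x'\le z_j,
$$
which is alone in $Q_j$ and has coefficients within $2L^{-5}$ of $(\alpha,\gamma)$. Because $F$ is nondecreasing, $g(z_j)\ge g(x')-\kappa e_j\delta_j$.

In $B'$, move $x'$ to $x$. This preserves the order of the boundaries. The ancestor $Q_j$ is unflagged, so (3) and (5) show that the move gains at least
$$
g(x)-g(x')-2L^{-5}\big(\theta(Q_j)+\delta_j\big)-2\kappa\delta_j\theta(Q_j)
\ \ge\ g(x)-g(x')-C\delta_j/L .
$$
The gain is at most $\Delta(B')\le3C_0\delta_J$. Hence $g(z_j)\ge g(x)-Ce_j\delta_j$. If $\alpha<0$, use the right half of $Q_j$. □

Let $Q\in\mathcal P_j$ be an unflagged ordinary cell, and let $u$ be the mass of its left half. A *trial* for $Q$ is an assortment obtained from a contender by one step across a half of $Q$. Trials exist because $Q$ is live, and offering any of them reveals $u$.

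A trial's profit has the form $b+\alpha u$, with $b$ and $\alpha$ known. Here $\alpha\in[-1,1]$ is the first coefficient of its boundary at the midpoint of $Q$. Every trial costs at most $C_1\nu(Q)$, where
$$
\nu(Q)=|Q|+\theta(Q),\qquad C_1=3C_0+\kappa+1 .
$$

For each multiple $s\in[-1,1]$ of $1/L$, let $A_Q(s)$ maximize $b$ among the trials with $|\alpha-s|\le2/L$. If there is no such trial, choose any trial. Define the loss
$$
\ell_Q(s)=\frac{\Delta(A_Q(s))}{C_1\nu(Q)}\in[0,1].
$$

**LEMMA 7.** *Let $Q_{j_0}\supset\dots\supset Q_J$ be unflagged ordinary cells at consecutive stages. There is a sequence $(s_j)$ with at most $3\bar n$ changes such that $\sum_j\ell_{Q_j}(s_j)\le C\log L$.*

**PROOF.** *Dividing the stages into blocks.* Choose $A^J\in\mathcal G_J$ with an endpoint at an end of $Q_J$, and call this endpoint distinguished. Let $A^j\in\mathcal G_j$ be the rounding of $A^{j+1}$.

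Attach an adjoining cell of $\mathcal P_J$ to each endpoint of $A^J$, using $Q_J$ for the distinguished one. At stage $j$, attach the cell of $\mathcal P_j$ that contains it. By Lemma 1(b), this cell adjoins the corresponding endpoint of $A^j$, and so is live.

As $j$ decreases, an attached cell can change only from deep to ordinary. A gap between consecutive products can change only from open to closed. The stages therefore form at most $3\bar n$ blocks within which neither change occurs. It suffices to find, for each block $[j_1,j_2]$, one $s$ with total loss $O(\log L)$. The first two and last two stages of a block contribute at most four, so assume $j_2\ge j_1+4$.

*Isolating the boundaries.* Let $B=A^{j_2-1}$. Call a boundary of $B$ ordinary if an endpoint there has an ordinary attached cell. Select one such endpoint for each ordinary boundary, giving priority to the distinguished one. Its cell at stage $j_2-1$ is unflagged, because its cell at stage $j_2$ is ordinary.

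Each ordinary boundary is alone in its attached cell $R$ at stage $j_1+1$. Otherwise two consecutive boundaries lie in the closure of $R$. By (2) and (5), they enclose a gap. This gap is a proper subset of a cell of $\mathcal P_{j_1}$, so by Lemma 1(c) it is closed in $A^{j_1}$. That contradicts the definition of the block.

*Constructing a cheap trial.* Fix $j$ with $j_1+2\le j\le j_2-2$. In $B$, move the distinguished boundary to the midpoint $z$ of $Q_j$. Move every other ordinary boundary to the midpoint of its attached cell at stage $j-1$, which is a grid point of $\mathcal P_j$. The boundaries are alone in these cells, so their order is preserved.

Apply Lemma 6 to each ordinary boundary, with stage $j_2-1$ and $i=j_1+1$. Let $E_j$ be the sum of the numbers $e$ for the moves just made. Then
$$
\sum_jE_j\le C\log L,\qquad E_j\ge\delta_{j_2-1}/\delta_j+1/L .
$$
Suppose $E_j$ is below a sufficiently small constant. By (5), the last term of (3) is at most $C\delta_j/L$ in absolute value. The modified assortment therefore costs at most $CE_j\delta_j$.

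Round it to $\mathcal P_j$ with $z$ added to the grid. Its off-grid boundaries lie in deep cells, so Lemma 1 applies with $h=\delta_j/L$. The result $A$ satisfies $\Delta(A)\le CE_j\delta_j\le C_0\delta_j$, and $z$ is its only boundary off the grid of $\mathcal P_j$.

Now extend the side of $z$ with the higher margin across the other half of $Q_j$. This loses at most $\kappa\delta_j/2$ and so produces a contender. Reversing the step shows that $A$ is a trial for $Q_j$.

*Choosing $s$.* Let $s$ be a multiple of $1/L$ nearest to the first coefficient of the distinguished boundary in $B$. This choice does not depend on $j$. The construction changes product lengths by $O(\delta_j)$, and it neither opens nor closes a gap at the distinguished boundary. The first coefficient of $A$ at $z$ is thus within $2/L$ of $s$. Consequently
$$
r(A_{Q_j}(s))\ge r(A)-4\theta(Q_j)/L,
$$
and $\ell_{Q_j}(s)\le CE_j$. When $E_j$ is not below the small constant, the same bound follows from $\ell\le1$. Summing over the block completes the proof. □

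The firm does not know the sequence in Lemma 7, but it can compete with all such sequences. We use the following result (Freund and Schapire 1997, Theorem 2). Suppose $E$ experts incur losses in $[0,1]$, and in each round an expert is drawn with probability proportional to $2^{-(\text{its past loss})}$. Then the sum of the mean losses is at most $2\ln2$ times the smallest total loss, plus $2\ln E$.

**PROPOSITION 1.** *With exactly observed shares, there is a policy with regret $O(\log\log\min\{N,T\})$ for every $\theta$. It offers at most $C$ products per period. The lotteries from which it draws its offers are determined by $\theta$, regardless of earlier draws.*

**PROOF.** The experts are the sequences $(s_j)_{j_0\le j<L}$ with at most $3\bar n$ changes, so $\ln E=O(\log L)$. At an unflagged ordinary cell $Q\in\mathcal P_j$, draw an expert using its losses on the ancestors of $Q$ as its past losses, and offer $A_Q(s_j)$.

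The firm retains only $u$, so the draw does not affect later lotteries. Once it knows $u$, it knows all losses at $Q$ up to a common additive term. That term cancels from the probabilities.

By Lemma 7 and the quoted result, the mean losses $\bar\ell_Q$ sum to $O(\log L)$ along every chain of cells. The measure $\nu$ has total mass two. The expected cost of all trials is therefore
$$
C_1\sum_Q\nu(Q)\bar\ell_Q
=C_1\int\sum_{Q\ni y}\bar\ell_Q\;d\nu(y)=O(\log L).
$$
Together with Lemma 5, this bounds the cost of reaching $\mathcal P_L$ by $O(\log L)$.

If $2^L\ge T$, offer the best assortment on $\mathcal P_L$ thereafter, at total cost at most $C_0$.

Otherwise $2^L\ge N$. Refine once more by adding the points $y$ and $y+\varepsilon$ for each $y\in Y$, with $\varepsilon\le1/T$ sufficiently small. The divided cells have at most $4N$ parts, so their probes cost $O(1)$ by Lemma 3. By Lemma 2, the firm finds the best assortment on this refinement, which costs at most $\kappa/T$ per period.

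If the horizon ends before the procedure does, the bounds still hold because costs are nonnegative. □

### 4.5. Comparing the Censored and Uncensored Information Cases

**THEOREM 1.** *Let $M=\min\{N,T\}$.*

*(a) If $\mu\ge(NT)^4$, then $v_T^u-v_T^c\le C\log\log M$ for every $Y$ and $\pi$.*

*(b) For every $\mu\ge1$, there are $Y$ and $\pi$ with $v_T^u-v_T^c\ge C^{-1}\log\log M-C$.*

**PROOF.** (a) We run the policy of Proposition 1 on answers that are exact for a distribution close to $\theta$. Let $U$ be uniform on $Y$, and put $\bar\theta=(1-1/T)\theta+U/T$. The observed share $\hat q(I)$ is sales divided by market size, or zero if nobody comes.

Form a graph whose vertices are the $|Y|+1$ positions before, between, and after the locations. Each nonempty run of consecutive locations is an edge. Maintain a labeled forest, beginning with the edge $Y$ and label one. When the policy needs the share of a run $I$, proceed as follows.

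- If its two vertices are connected, answer with the signed sum of the labels along the path.
- Otherwise add the edge with label $(1-1/T)\hat q(I)+U(I)/T$, and answer with that label.

An interval containing no location receives the answer zero. If the answers ever fit no distribution on $Y$, offer nothing thereafter.

By (1), each observed share has mean squared error at most $2/\mu$. By Chebyshev's inequality, all observed shares are within $1/(N^2T)$ of the truth, except on an event of probability at most $CN^4T^3/\mu\le C/T$. That event contributes $O(1)$ to regret.

Outside that event, complete the forest at any time to a spanning tree, labeling the new edges by $\bar\theta$. The labels define a signed measure $\theta'$ of mass one that agrees with every answer. Paths have at most $N$ edges, so
$$
|\theta'(I)-\bar\theta(I)|\le1/(NT)\quad\text{for every run } I.
$$
Each location has $\bar\theta$-mass at least $1/(NT)$. Thus $\theta'$ is a probability distribution, and it is within $2/T$ of $\theta$ on every run.

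The lotteries used are exactly those of Proposition 1 for the final $\theta'$. Their mean costs under $\theta'$ sum to $O(\log\log M)$. Offered and optimal assortments have at most $C$ products, so costs under $\theta$ and $\theta'$ differ by $O(1/T)$ per period. Since $v_T^u\le T\,\mathbb E_\pi r^*$, part (a) follows.

(b) Let $Y=\{0,1/M,\dots,(M-1)/M\}$. Under $\pi$, all consumers share one uniformly chosen location $y$, so $r^*=1-\phi$. The uncensored firm can wait for its first visitor, and has regret at most 12 by (1).

Tell the censored firm in each period which product, if any, covers $y$. This can only help it, and we may take its policy to be deterministic. Call a period *cheap* if exactly one product $I$ is offered and it covers $y$. A cheap period costs $\kappa|I|$. Any other period costs at least $\phi_0=\min\{\phi,1-\phi\}$, and at least $(n-1)\phi$ if $n$ products are offered.

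For $B\ge1$, set
$$
K=\lfloor B/\phi_0\rfloor,\quad
D=\big\lceil\max\{2+B/\phi,\ 4(K+1)B/\kappa\}\big\rceil,\quad
h_k=D^{2^{k+1}-2},\quad t_k=Dh_k .
$$
Then $h_0=1$ and $h_{k+1}=Dt_kh_k$. For large $M$, we can take $B=C^{-1}\log\log M$ and have $\sum_{k\le K}t_k\le M/4$.

Suppose the total cost at $y$ is at most $B$. At most $K$ periods are not cheap, and each of them has at most $D$ possible outcomes. They divide the cheap periods into runs, possibly empty, numbered from zero. Because $\sum_kt_k\le T$, some run $k$ has length at least $t_k$. Take the first such $k$.

There are at most $\prod_{i<k}(Dt_i)=h_k$ possible histories before this run. Each history determines the next $t_k$ products, since the outcome of a cheap period is fixed. All of these products contain $y$, and the shortest has length at most $B/(\kappa t_k)$. The number of locations with total cost at most $B$ is therefore at most
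$$
\sum_{k=0}^Kh_k\Big(1+\frac{MB}{\kappa t_k}\Big)\le\frac M4+\frac{(K+1)MB}{\kappa D}\le\frac M2 .
$$
The censored firm's regret under $\pi$ is at least $B/2$. For bounded $M$, the claim is trivial. □

## 5. Unobservable Market Size

A firm that sells one product and does not count visitors cannot tell a slightly better product from a slightly busier period. It can recover the market size by covering the rest of the line, but must then pay for another product. The following example makes this obstacle as costly as possible.

**EXAMPLE 1.** Let $\lambda=\min\{\phi,1-\phi,\kappa\}/4$ and $a=1-\lambda$. For an integer $K\ge\sigma^{-2}$, take the locations $y_i=i\lambda/(\kappa K)$, $0\le i\le K$. Define a baseline distribution $\bar\theta$ by
$$
\bar\theta([0,y_i])=\frac{a}{1-\kappa y_i}.
$$
Every location has mass at least $\varepsilon=a\lambda/K$. For $0\le i<K$, obtain $\theta^i$ by moving mass $\varepsilon$ from $y_{i+1}$ to $y_i$. Let $\pi$ be uniform on these $K$ distributions.

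Call the one-product assortment $\{[0,y_l]\}$ *prefix $l$*, and call every other nonempty assortment *irregular*. Under $\theta^i$, prefix $l\ne i$ earns $a-\phi$. Prefix $i$ earns between $a\varepsilon$ and $\varepsilon$ more.

An irregular assortment with one product earns at most $\lambda-\phi$. One with $n\ge2$ products earns at most $1-n\phi$. It follows that:

- prefix $i$ is optimal;
- every other assortment costs at least $a\varepsilon$;
- every prefix costs at most $\varepsilon$;
- an irregular assortment with $n$ products costs at least $n\phi/4$.

**LEMMA 8.** *In Example 1, suppose $K^2\le T$. For every $\mu\ge1$, every policy that observes only sales has regret at least $K/C$ under $\pi$.*

**PROOF.** Consider the first $K^2$ periods of a deterministic policy. An irregular assortment *separates* $i$ if one of its products contains exactly one of $y_i$ and $y_{i+1}$. With $n$ products, it separates at most $2n$ indices. Let $H_i$ be the event that at least one of the following occurs.

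(i) An irregular assortment separating $i$ is offered while the cumulative number of products in irregular assortments, including the current one, is at most $K/32$.

(ii) Prefix $i$ is offered more than $K^2/2$ times before any irregular assortment separates $i$.

On any history, at most $K/16+1$ of these events occur. If $H_i$ fails, then either irregular assortments use more than $K/32$ products, or prefix $i$ is offered at most $K^2/2$ times. In that case the total cost under $\theta^i$ is at least
$$
\min\{\phi K/128,\ a^2\lambda K/2\}. \tag{6}
$$

Let $\mathbb P_i$ and $\bar{\mathbb P}$ be the laws of the history under $\theta^i$ and $\bar\theta$. Let $\tilde{\mathbb P}_i$ be the law when sales of prefix $i$ follow $\theta^i$ and all other sales follow $\bar\theta$. The laws $\mathbb P_i$ and $\tilde{\mathbb P}_i$ agree up to and including the choice of the first irregular assortment separating $i$. That part of the history determines $H_i$, so $\mathbb P_i(H_i)=\tilde{\mathbb P}_i(H_i)$.

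A product with share $q$ has Poisson sales with mean $\mu\xi_tq$. Put $q=\bar\theta([0,y_i])$ and $x=\varepsilon/q\le\lambda/K$. By data processing, the relative entropy between the two sales distributions of prefix $i$ is at most that between $\xi_tq$ and $\xi_t(q+\varepsilon)$. The latter is
$$
\sigma^{-2}\Big(\ln(1+x)-\frac{x}{1+x}\Big)\le\frac{\lambda^2}{\sigma^2K^2}.
$$
Prefixes are offered at most $K^2$ times in total. The chain rule gives
$$
\frac1K\sum_i\mathrm{KL}(\bar{\mathbb P}\,\|\,\tilde{\mathbb P}_i)\le\frac{\lambda^2}{\sigma^2K}\le\lambda^2 .
$$
Since $\lambda\le1/8$ and $K\ge4$, the inequalities of Pinsker and Jensen yield
$$
\frac1K\sum_i\mathbb P_i(H_i)\le\frac1{16}+\frac1K+\frac18<\frac12 .
$$
Regret under $\pi$ is therefore at least half of (6). □

**THEOREM 2.** *(a) If $\mu\ge(NT)^4$, then for every $Y$ and $\pi$,*
$$
v_T^c-v_T^s\le v_T^u-v_T^s\le C\min\{N,\sqrt T\}.
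$$

*(b) For every $\mu\ge1$, there are $Y$ and $\pi$ with*
$$
v_T^c-v_T^s\ge C^{-1}\min\{N,\sqrt T,\mu/\log T\}-C .
$$

**PROOF.** (a) We may assume $T$ is large. If $N\le\sqrt T$, offer one product at every location in the first period. Otherwise offer the $\lceil\sqrt T\rceil$ cells of an equal partition. This costs $O(\min\{N,\sqrt T\})$.

Every visitor buys, so sales reveal the market size. By (1), the estimated shares have expected total absolute error at most $N\sqrt{2/\mu}\le2/T$.

Thereafter offer the assortment with the highest estimated profit among those with nonnegative margins, restricted to the partition in the second case. Estimation costs $O(1)$ in total. By Lemma 1, the restriction costs $O(\sqrt T)$.

(b) In Example 1, let the counting firm offer each of prefixes $0,\dots,K-1$ until at least $n_*=\lceil CK^2\log T\rceil$ visitors have seen it. It then keeps the prefix with the highest estimated profit.

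By Hoeffding's inequality, with probability at least $1-1/T$ all estimates are within $a\varepsilon/3$, and the choice is correct. By (1), each test takes at most $12\lceil2n_*/\mu\rceil$ periods in expectation. Every prefix costs at most $\varepsilon\le1/K$, so this policy has regret $O(1+K^2\log T/\mu)$.

Together with Lemma 8, this gives a constant $C_2$ such that
$$
v_T^c-v_T^s\ge\frac K{C_2}-C_2\Big(1+\frac{K^2\log T}{\mu}\Big)
$$
whenever $\sigma^{-2}\le K\le\min\{N-1,\sqrt T\}$. Choose
$$
K=\Big\lfloor\min\Big\{N-1,\ \sqrt T,\ \frac{\mu}{2C_2^2\log T}\Big\}\Big\rfloor .
$$
If this number is below $\sigma^{-2}$, the claim follows from $v_T^c\ge v_T^s$. □

The priors in Theorems 1(b) and 2(b) may be taken to have densities. Replace $\theta$ by $(1-\eta)\theta+\eta W$, with $W$ uniform on the simplex. The two consumer streams can be coupled to agree with probability at least $1-\eta\mu T$. All three values therefore converge to the original ones as $\eta\to0$.

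## 6. Conclusion

In large markets with negative binomial traffic, the two steps from sales data to full information have very different worst-case values. Counting visitors is worth order $\min\{N,\sqrt T\}$ periods of margin. Observing their tastes as well is worth only order $\log\log\min\{N,T\}$. Neither order can be improved.

Three limitations remain. Our constants depend on the relative fixed cost $\phi$, and we have not determined the sharp dependence as $\phi$ tends to zero. The condition $\mu\ge(NT)^4$ for the upper bounds is sufficient but has not been optimized; the lower bound for counting already has its full order when $\mu\ge\sqrt T\log T$. Finally, we bound lost profit and make no claim about the effort needed to compute a Bayes-optimal policy.
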